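\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example 1}

\title{Bayes factors, e-statistics and anytime-valid testing\\
without group invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a group model, the right Haar prior turns every Bayes factor between two
orbits into an e-statistic, which for amenable groups is growth-rate optimal in
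the worst case (GROW). We ask whether the group is needed, and answer this for
the mean of a multivariate normal distribution and proper, light-tailed priors.
Fully supported priors on the level sets of a parameter of interest can make all
Bayes factors e-statistics, at all sample sizes and noise levels, if and only if
the level sets are those of a Laplacian algebra of polynomials, up to directions
that the parameter ignores. No smoothness is assumed. The Bayes factors are then
unique, GROW, and martingales under every null distribution, so validity alone
forces optimality. The class is strictly larger than that of group models: we
give explicit GROW e-statistics for null hypotheses on which no group of
transformations acts transitively. What does characterize groups is validity
under stopping rules that inspect the Bayes factors of subsamples.
\end{abstract}

\section{Introduction}

We study when nuisance parameters can be integrated out in such a way that every
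resulting Bayes factor is an e-statistic. Let $\delta=\delta(\theta)$ be a
parameter of interest in a model $\{\bP_\theta\}$, and consider the problems
\begin{equation}\label{eq:problem}
\mathcal H_0:\delta(\theta)=\delta_0\quad\text{vs.}\quad
\mathcal H_1:\delta(\theta)=\delta_1 .
\end{equation}
Choosing one prior on each level set of $\delta$ defines an integrated
likelihood for $\delta$, and with it a Bayes factor for every pair
$(\delta_0,\delta_1)$. The null expectation of this Bayes factor is one on
average over the prior. To be an e-statistic, it must have expectation at most
one under \emph{each} null distribution, and usually it does not.

Group models are the known exception. If the level sets of $\delta$ are the
orbits of a group, the right Haar prior makes the Bayes factor equal to the
likelihood ratio of a maximal invariant. P\'erez-Ortiz, Lardy, de Heide and
Gr\"unwald (2024; PLHG from now on) show that these ratios form a martingale and
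that, for amenable groups and under regularity conditions, they are GROW. One
prior per hypothesis thus serves against every opposing hypothesis and at every
sample size. The simplest example is the length $\delta(\theta)=|\theta|$ of a
normal mean, with uniform priors on spheres.

None of these conclusions mentions a group. This raises a converse question:
\emph{for which parameters of interest do such priors exist, and must they come
from a group?}

We answer it for the normal mean model with proper priors. Our main theorem says
that such priors exist exactly when, after discarding irrelevant directions,
$\delta$ is equivalent to a list of polynomials that generate an algebra
containing $|\theta|^2$ and closed under the Laplace operator. Polynomials are
not part of the assumptions; they are forced by the e-statistic inequality. It
follows that there is at most one valid family of Bayes factors for a given
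$\delta$, and that it is automatically GROW and anytime valid. It also follows
that the only nonconstant continuous real-valued parameters that qualify are,
up to relabeling, linear forms and distances to affine subspaces.

For vector-valued parameters the group is not needed. For instance, view
$\theta\in\R^{16}$ as a pair $(u,v)$ of vectors with two quaternionic
coordinates each, and let $\delta$ consist of their total energy and their inner
product:
\begin{equation}\label{eq:quat}
\delta(u,v)=\bigl(|u|^2+|v|^2,\ u_1\bar v_1+u_2\bar v_2\bigr).
\end{equation}
Every problem \eqref{eq:problem} for this parameter has an explicit GROW Bayes
factor, and these Bayes factors form a martingale. Yet no group of measurable
transformations of the data acts transitively on the hypothesis $\delta=(1,0)$.
The absence of a group does have a statistical cost, which we identify: the
Bayes factors remain valid under all stopping rules based on the Bayes factors
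of subsamples if and only if the hypotheses are orbits.

Section~\ref{sec:prep} fixes the setting and reviews related work.
Section~\ref{sec:main} states the main results, and Section~\ref{sec:clifford}
applies them to a family of parameters that includes \eqref{eq:quat}.
Section~\ref{sec:disc} discusses the assumptions. The remaining proofs are in
Section~\ref{sec:proofs}, apart from one computation in the Appendix.

\section{Preparation for the Main Results}\label{sec:prep}

We first fix notation, then define the statistical property that we study and
the algebraic one that will turn out to be equivalent to it.

\subsection{Notation}

Under $\bP_\theta$, $\theta\in\R^d$, the observations $X_1,X_2,\dots$ are i.i.d.\
$N(\theta,\sigma^2I)$, with $\sigma$ known until Section~\ref{sec:t}. We call
$\lambda=n/\sigma^2$ the \emph{precision} of a sample of size $n$. The statistic
$Y=\lambda\bar X_n\sim N(\lambda\theta,\lambda I)$ is sufficient, and the
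likelihood relative to $\theta=0$ is
\[
\ell_\theta(Y)=\exp\bigl(\ip{\theta}{Y}-\lambda|\theta|^2/2\bigr).
\]
We write $Z$ for a standard normal vector and $\Delta$ for the Laplace operator.

Let $\cP_k$ be the space of real homogeneous polynomials of degree $k$. We equip
the polynomials with the Fischer inner product $[f,g]=(f(\partial)g)(0)$. The
spaces $\cP_k$ are mutually orthogonal, and the adjoint of multiplication by $f$
is the differential operator $f(\partial)$. The polynomial
$e_x^k(y)=\ip{x}{y}^k/k!$ satisfies $[f,e_x^k]=f(x)$ for $f\in\cP_k$.

\subsection{Valid prior systems}

Let $\delta$ be any function on $\R^d$. We call its level sets
\emph{hypotheses}, and write $F(x)$ for the one that contains $x$. A
\emph{prior system} assigns to each hypothesis $F$ a probability distribution
$\Pi_F$ whose support is $F$ and whose moment generating function
\[
L_F(y)=\int e^{\ip{\theta}{y}}\,d\Pi_F(\theta)
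\]
is finite everywhere. The support condition requires $F$ to be closed, and the
tail condition is automatic for bounded $F$. Nothing is assumed about the way
$\Pi_F$ depends on $F$. We write $\bP_F$, $\bE_F$ and $\ell_F$ for the
$\Pi_F$-mixtures of $\bP_\theta$, $\bE_\theta$ and $\ell_\theta$. The Bayes
factor for the alternative $F'$ against the null $F$ is
\[
T_n^{F',F}=\ell_{F'}(Y)/\ell_F(Y).
\]

A statistic $T\ge0$ is an \emph{e-statistic} for $F$ if $\bE_\theta[T]\le1$ for
all $\theta\in F$. It is \emph{GROW} against $F'$ if it maximizes
$\inf_{\theta\in F'}\bE_\theta[\ln T]$ among all e-statistics based on the same
sample. We call a prior system \emph{valid at precision $\lambda$} if
\begin{equation}\label{eq:valid}
\bE_\theta\bigl[T_n^{F',F}\bigr]\le1
\qquad\text{for all hypotheses $F,F'$ and all $\theta\in F$},
\end{equation}
and \emph{valid} if this holds at every $\lambda>0$. Thus, like Haar priors, the
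priors of a valid system are tuned neither to the opposing hypothesis, nor to
the sample size, nor to the noise level.

\subsection{Laplacian algebras}

Following Mendes and Radeschi (2020a), a \emph{Laplacian algebra} on a Euclidean
space $V$ is an algebra $\cA$ of real polynomials that contains $1$ and $|z|^2$
and satisfies $\Delta\cA\subseteq\cA$. By the chain rule, polynomials $f_i$
generate a Laplacian algebra if and only if $|z|^2$, all $\Delta f_i$ and all
$\ip{\nabla f_i}{\nabla f_j}$ are polynomials in the $f_i$. The invariant
polynomials of a compact group of orthogonal matrices are an example.

The \emph{leaves} of $\cA$ are the classes of points on which all $f\in\cA$ take
the same values. Each leaf is a compact subset of a sphere about the origin. We
call $\delta$ \emph{Laplacian} if, after a translation, there are an orthogonal
decomposition $\R^d=V_0\oplus V$ and a Laplacian algebra on $V$ such that the
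hypotheses are the sets $V_0\times C$, with $C$ a leaf.

The following lemma supplies the replacement for the Haar prior. It belongs to
the theory of Mendes and Radeschi (2020a); we include a short direct proof.

\begin{lemma}\label{lem:avg}
A Laplacian algebra $\cA$ is the direct sum of the spaces $\cA\cap\cP_k$. Let $R$
be the orthogonal projection onto $\cA$. For each leaf $C$ there is a unique
probability distribution $W_C$ with support $C$ such that $Rf(x)=\int f\,dW_C$
for all polynomials $f$ and all $x\in C$.
\end{lemma}

By Hilbert's basis theorem, applied to the ideal generated by the polynomials
$f(z)-f(z')$, finitely many homogeneous members of $\cA$ separate the leaves. We
fix such a list $m$, and include $|z|^2$ in it.

\begin{example}[Clifford parameters]
Let $r\ge1$, and let $J_0,\dots,J_r$ be symmetric $d\times d$ matrices with
$J_i^2=I$ and $J_iJ_j=-J_jJ_i$ for $i\ne j$. Put
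$\pi_i(\theta)=\ip{\theta}{J_i\theta}$ and
\[
\delta(\theta)=\bigl(|\theta|^2,\pi_0(\theta),\dots,\pi_r(\theta)\bigr).
\]
The Laplacians of these quadratic forms are constants. Moreover,
$\ip{\nabla\pi_i}{\nabla\pi_j}$ equals $4|\theta|^2$ if $i=j$ and $0$ otherwise,
and $\ip{\nabla|\theta|^2}{\nabla f}=4f$ for every quadratic form $f$. Hence
$\delta$ is Laplacian, and we may take $m=\delta$.
\end{example}

\subsection{Previous and related work}

The exact behavior of Bayes factors in group models was studied by Berger,
Pericchi and Varshavsky (1998) and, under optional stopping, by Hendriksen, de
Heide and Gr\"unwald (2021). PLHG proved their optimality. These results give
sufficient conditions. For general models, Gr\"unwald, de Heide and Koolen
(2024) obtain optimal e-statistics by minimizing a Kullback--Leibler divergence
over priors; the minimizers generally change with the sample size and with the
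opposing hypothesis. Hao and Gr\"unwald (2024) show that for certain pairs of
exponential families a fixed prior is approximately a minimizer. We know of no
earlier characterization of exact validity, and of no earlier use of the
examples below as e-statistics.

Our question resembles that of Lindley (1958), who showed that one-parameter
fiducial distributions are Bayesian posteriors essentially only in location
models. It is also related to the partial sufficiency of H\'ajek (1967), where a
statistic whose law depends only on $\delta$ is required to be sufficient for a
family of mixtures, and to the geometric study of parameters of interest by
Barndorff-Nielsen and Jupp (1988). We do not assume that a partially sufficient
statistic exists; its existence is part of the conclusion.

The geometry that appears in the answer is known. Mendes and Radeschi (2020a,b),
extending Lytchak and Radeschi (2018), show that Laplacian algebras correspond
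to partitions of the sphere into equidistant smooth submanifolds. They derive
the algebra from smoothness and equidistance. We have neither at our disposal,
and the necessity part of our theorem uses a different argument. Mendes and
Radeschi (2020b) also give a criterion for the leaves to be orbits in terms of
polynomials in several vectors, an algebraic relative of our
Theorem~\ref{thm:group}. The leaves in Example~1 form the Clifford foliations of
Radeschi (2014), and the fact that some of them are not homogeneous goes back to
Ozeki and Takeuchi (1975) and Ferus, Karcher and M\"unzner (1981). Clifford
matrices have entered statistics before, in Jensen's (1988) classification of
hypotheses that are linear in both the covariance and its inverse.

\section{Main Results}\label{sec:main}

Section~\ref{sec:class} classifies the valid prior systems.
Section~\ref{sec:av} shows that they are optimal and anytime valid, and
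determines what a group adds. Section~\ref{sec:t} treats unknown variance.

\subsection{Classification of valid prior systems}\label{sec:class}

To see why \eqref{eq:valid} is restrictive, note that its left side has
$\Pi_F$-average one, so it must be an equality. Write $\bar\theta_F$ for the
mean of $\Pi_F$. At low precision,
\[
\bE_\theta\bigl[T_n^{F',F}\bigr]
=1+\lambda\ip{\theta-\bar\theta_F}{\bar\theta_{F'}-\bar\theta_F}+O(\lambda^2).
\]
The inner product must vanish for every $F'$. Hence $\bar\theta_{F(\theta)}$ is
the orthogonal projection of $\theta$ onto the affine hull of all prior means,
and in particular it is an affine function of $\theta$. The proof of our main
theorem extends this observation to all moments.

\begin{theorem}\label{thm:main}
A parameter $\delta$ admits a valid prior system if and only if it is Laplacian.
In that case the valid systems are exactly those of the form
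\begin{equation}\label{eq:product}
\Pi_{V_0\times C}=\Pi_{V_0}\otimes W_C,
\end{equation}
where $\Pi_{V_0}$ is any distribution with support $V_0$ and everywhere finite
moment generating function. The distribution $W_C$ is the law of the point of
$C$ nearest to a standard normal vector in $V$.
\end{theorem}

The factor $\Pi_{V_0}$ cancels from every Bayes factor. Valid Bayes factors are
therefore determined by $\delta$ alone, and they ignore the $V_0$-component of
the data. For real-valued parameters the list is short.

\begin{corollary}\label{cor:scalar}
A nonconstant continuous $\delta:\R^d\to\R$ admits a valid prior system if and
only if it has the same level sets as a linear form or as the distance to an
affine subspace.
\end{corollary}

For $d\ge2$, there is thus no valid system for the product $\theta_1\theta_2$,
for $\max_i\theta_i$, or for any $\ell^p$-norm with $p\ne2$.

The proof of Theorem~\ref{thm:main} uses small precisions, which are not
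available when $\sigma$ is held fixed. If some value of $\delta$ determines
$\theta$, as a value meaning ``no effect'' typically does, large samples lead to
the same conclusion.

\begin{theorem}\label{thm:fixed}
Fix $\sigma$, and suppose that some hypothesis is a single point. A prior system
that satisfies \eqref{eq:valid} for infinitely many sample sizes $n$ is valid.
In particular, $\delta$ is Laplacian.
\end{theorem}

\subsection{GROW and anytime-validity}\label{sec:av}

For the rest of Section~\ref{sec:main}, $\delta$ is Laplacian. We discard the
$V_0$-component of the data, so that the hypotheses are the leaves and
$\Pi_F=W_F$. The role of the maximal invariant is played by
\[
M_n=\bigl(m(\bar X_j),\,|X_j|\bigr)_{j\le n}.
\]

\begin{theorem}\label{thm:grow}
The law of $M_n$ under $\bP_\theta$ depends only on $\delta(\theta)$. For all
hypotheses $F$ and $F'$, the Bayes factor $T_n^{F',F}$ is the likelihood ratio
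of $M_n$, and it is a GROW e-statistic for $F$ against $F'$. Under every
$\theta\in F$, the sequence $(T_n^{F',F})_n$ is a martingale with mean one in
the filtration $(\sigma(M_n))_n$.
\end{theorem}

The proof also gives optimality among e-statistics that use the discarded
component. Together with Theorem~\ref{thm:main}, this shows that the Bayes
factors of every valid system are GROW. By Ville's inequality, the test that
rejects as soon as $T_n^{F',F}\ge1/\alpha$ has level $\alpha$.

A stopped Bayes factor is again an e-statistic if the stopping rule depends only
on $(M_n)_n$. PLHG (Appendix C.1) show that even in a group model this can fail
for rules that use the raw data. Between these two classes lie rules that use
the evidence in parts of the sample, for example by comparing the Bayes factors
from two sites or by leaving out one observation at a time. Let $\cG_n$ be the
$\sigma$-algebra generated by the Bayes factors between all pairs of hypotheses,
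computed on all nonempty subsets of $X_1,\dots,X_n$.

\begin{theorem}\label{thm:group}
The following are equivalent.
\begin{enumerate}
\item[(i)] The hypotheses are the orbits of a compact group of orthogonal
matrices.
\item[(ii)] For all $F,F'$ and every bounded $(\cG_n)$-stopping time $\tau$, the
statistic $T_\tau^{F',F}$ is an e-statistic for $F$.
\end{enumerate}
If (i) fails, then (ii) fails for a stopping time that takes two consecutive
values.
\end{theorem}

\subsection{Unknown variance}\label{sec:t}

Now let the observations be i.i.d.\ $N(\sigma\theta,\sigma^2I)$ with $\sigma$
unknown, so that $\theta$ is a vector of effect sizes. Write $p_F$ for the
Lebesgue density of $X^n=(X_1,\dots,X_n)$ under $\bP_F$ with unit variance.
Combining Theorem~\ref{thm:grow} with the results of PLHG for the scale group
gives an analogue of the sequential t-test.

\begin{corollary}\label{cor:t}
For testing $\{\theta\in F,\ \sigma>0\}$ against $\{\theta\in F',\ \sigma>0\}$,
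the statistic
\[
\tilde T_n=\frac{\int_0^\infty\sigma^{-nd}\,p_{F'}(X^n/\sigma)\,d\sigma/\sigma}
{\int_0^\infty\sigma^{-nd}\,p_{F}(X^n/\sigma)\,d\sigma/\sigma}
\]
is a GROW e-statistic. Under every null distribution, $(\tilde T_n)_n$ is a
martingale in its own filtration.
\end{corollary}

\section{Testing normal means without a group}\label{sec:clifford}

We return to Example~1. We first compute its Bayes factors, and then show that
in general they cannot be obtained from any invariance argument.

\subsection{The Bayes factors of Clifford parameters}

For $x\in F$ we have $\ell_F(Y)=e^{-\lambda|x|^2/2}L_F(Y)$, so it suffices to
know $L_F$. It is a Bessel function of rank two in the sense of Faraut and
Travaglini (1987). We verify the following expression in the Appendix. In it,
$(c)_j=c(c+1)\cdots(c+j-1)$.

\begin{proposition}\label{prop:bessel}
In Example~1, suppose that $d>2r$. Then
\begin{equation}\label{eq:bessel}
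L_{F(x)}(y)=\sum_{j,k\ge0}\frac{\omega^j\,t^k}{j!\,k!\,(d/4-r/2)_j\,(d/4)_{2j+k}},
\end{equation}
where
\[
t=\frac{|x|^2|y|^2+\ip{\pi(x)}{\pi(y)}}{8},\qquad
\omega=\frac{(|x|^4-|\pi(x)|^2)(|y|^4-|\pi(y)|^2)}{256}.
\]
\end{proposition}

\subsection{A null hypothesis that is not an orbit}

Let $\Hq$ denote the quaternions, let $s\ge2$, and write
$\theta=(u,v)\in\Hq^s\times\Hq^s=\R^{8s}$. For $q\in\Hq$ put
$J(q)(u,v)=(qv,\bar qu)$. These matrices are symmetric and satisfy
$J(q)^2=|q|^2I$, so $J(1),J(\mathrm i),J(\mathrm j),J(\mathrm k)$ are as in
Example~1, with $r=3$. Here $\ip{\theta}{J(q)\theta}=2\ip{u}{qv}$ and
$\pi(\theta)=2\sum_iu_i\bar v_i$. For $s=2$ we recover \eqref{eq:quat}, and the
two constants in \eqref{eq:bessel} are $5/2$ and $4$.

\begin{proposition}\label{prop:nogroup}
Let $F_0=\{\theta:|\theta|=1,\ \pi(\theta)=0\}$, and fix $n$. A bimeasurable
bijection of the sample space that permutes the distributions $\bP_\theta$,
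$\theta\in F_0$, leaves $\bigl||u|^2-|v|^2\bigr|$ unchanged. This quantity takes
every value in $[0,1]$ on $F_0$. Hence every group of such bijections has
uncountably many orbits in the null hypothesis $F_0$. The same holds with
unknown variance.
\end{proposition}

\begin{proof}
The bijection preserves the Kullback--Leibler divergences
$\lambda|\theta-\theta'|^2/2$. The induced permutation of $F_0$ therefore
preserves inner products, and extends to an orthogonal map $g$ with $gF_0=F_0$.

We claim that the quadratic forms vanishing on $F_0$ are exactly those given by
the matrices $J(q)$. Such a form vanishes whenever $u\perp\Hq v$. Taking $u=0$
and $v=0$ shows that it equals $2\ip{u}{Bv}$ for a real-linear map $B$, and then
$Bv=q(v)v$ for some $q(v)\in\Hq$. If $v$ and $v'$ are linearly independent over
$\Hq$, additivity of $B$ gives $q(v)=q(v+v')=q(v')$. Since $s\ge2$, it follows
that $q$ is constant, which proves the claim.

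Consequently $g^\top J(q)g=J(Oq)$ for a real-linear map $O$ of $\Hq$, which is
orthogonal because $J(q)^2=|q|^2I$. The product
$J(1)J(\mathrm i)J(\mathrm j)J(\mathrm k)$ equals its own antisymmetrization, so
conjugation by $g$ multiplies it by $\det O=\pm1$. This product is the map
$(u,v)\mapsto(-u,v)$. Hence $g$ preserves $|u|^2-|v|^2$ up to sign. All values
occur, since $u$ and $v$ may be supported on different coordinates.

With unknown variance, two distinct null distributions have the same variance if
and only if their log-likelihood ratio is essentially unbounded in both
directions. The bijection therefore maps each class of equal variance onto
another. Within a class the divergence is $n|\theta-\theta'|^2/2$, and the same
argument applies.
\end{proof}

Whatever the alternative, testing $F_0$ is thus not a group-invariant problem of
the form treated by PLHG. Theorem~\ref{thm:grow} and Corollary~\ref{cor:t}
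nevertheless give its GROW e-statistics against every other value of $\delta$.

\section{Discussion and Future Work}\label{sec:disc}

\subsection{Full support cannot be dropped}

Let $\delta(\theta)=\max(|\theta|,1)$. Give each sphere of radius greater than
one its uniform prior, and give the unit ball the uniform prior on its boundary.
The Bayes factor of a larger sphere against the ball is increasing in
$|\bar X_n|$, which is stochastically increasing in $|\theta|$. So
\eqref{eq:valid} holds, although $\delta$ is not Laplacian. Priors concentrated
on a least favorable boundary are a separate source of valid Bayes factors, and
Theorem~\ref{thm:main} does not classify them.

\subsection{What remains open}

Our classification covers the normal mean model and proper priors with light
tails. Corollary~\ref{cor:t} gives examples without a transitive group that
involve an improper prior, but we have no converse for improper priors or for
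other models. We also do not know whether Theorem~\ref{thm:fixed} holds without
a one-point hypothesis, or for a single sample size. Finally, PLHG show that in
group models GROW coincides with its relative version, in which growth is
compared with that of an oracle who knows the alternative. Their argument moves
one point of the alternative to another by a symmetry. Whether the two criteria
agree for all Laplacian parameters is open.

\section{Proofs}\label{sec:proofs}

Two observations are used repeatedly.

\begin{remark}\label{rem:exact}
By Jensen's inequality, $1/\ell_F(y)\le Ke^{K|y|}$ for some constant $K$, and $Y$
has all exponential moments under $\bP_{F'}$. Hence
$\theta\mapsto\bE_\theta[T_n^{F',F}]=\bE_{F'}[\ell_\theta(Y)/\ell_F(Y)]$ extends
to an entire function on $\mathbb C^d$. Its $\Pi_F$-average is one. As $\Pi_F$
has support $F$, validity at precision $\lambda$ implies
\begin{equation}\label{eq:exact}
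\bE_\theta\bigl[T_n^{F',F}\bigr]=\bE_{F'}\bigl[\ell_\theta(Y)/\ell_F(Y)\bigr]=1
\qquad\text{for all }\theta\in F.
\end{equation}
The ratio $\ell_\theta/\ell_F$ is the posterior density relative to $\Pi_F$. So
\eqref{eq:exact} says that the posterior on $F$ averages to $\Pi_F$ even when
the data come from $\bP_{F'}$.
\end{remark}

\begin{remark}\label{rem:recip}
If $T>0$ and $1/T$ both have expectation at most one under the same
distribution, then $T=1$ almost surely, because $T+1/T\ge2$. When $T$ is a ratio
of two normal location mixtures, the two mixing distributions must then agree.
\end{remark}

\subsection{Proofs of Lemma~\ref{lem:avg}, Theorems~\ref{thm:grow}
and~\ref{thm:group}, and the corollaries}

We use Pizzetti's formula: if $\xi$ is uniform on the unit sphere and $f$ is a
polynomial, then
\begin{equation}\label{eq:pizzetti}
\bE f(x+\rho\xi)=\sum_{j\ge0}\gamma_j\rho^{2j}\Delta^jf(x),
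\end{equation}
with constants $\gamma_j$ that depend only on $j$ and the dimension.

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Take $g=|z|^2$ in the identity
$2\ip{\nabla f}{\nabla g}=\Delta(fg)-f\Delta g-g\Delta f$. This shows that $\cA$
is stable under $f\mapsto\ip{z}{\nabla f}$, and so contains the homogeneous
parts of its members. For $f\in\cP_k$, the $k$-fold commutator of $\Delta$ with
multiplication by $f$ is $2^kk!\,f(\partial)$. Thus, for $f\in\cA$, the algebra
is stable under multiplication by $f$ and under its adjoint $f(\partial)$, and
$R$ commutes with both. In particular $R$ commutes with $\Delta$.

Let $S$ be a sphere about the origin. Since $Rf(0)=f(0)$, formula
\eqref{eq:pizzetti} shows that $f$ and $Rf$ have the same mean over $S$. Suppose
that $f\ge0$ on $S$. For every univariate polynomial $h$, the polynomial
$h(Rf)^2Rf=R(h(Rf)^2f)$ has nonnegative mean over $S$. Letting $h$ approximate
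$t\mapsto\min(t,0)$ gives $Rf\ge0$ on $S$. By the Stone--Weierstrass and Riesz
theorems, for $x\in S$ there is a unique probability distribution $W$ on $S$
with $Rf(x)=\int f\,dW$ for all $f$. It depends only on the leaf $C$ of $x$. It
is carried by $C$, because $\int(f-f(x))^2dW=0$ for $f\in\cA$.

It remains to show that $x$ lies in the support of $W$. For $s>0$,
\[
\int e^{s\ip{\theta}{x}}\,dW(\theta)=\sum_ks^k(Re_x^k)(x)
=\sum_ks^k[Re_x^k,Re_x^k].
\]
The right side can only decrease when $\cA$ is replaced by its subalgebra
generated by $|z|^2$, for which $W$ is uniform on $S$. The left side is
therefore at least $e^{s|x|^2-o(s)}$ as $s\to\infty$. This is impossible if $W$
vanishes near $x$.
\end{proof}

Since $R$ is self-adjoint, the moment generating function of $W_{F(x)}$ is
\begin{equation}\label{eq:sym}
L_{F(x)}(y)=\sum_k(Re_y^k)(x)=\sum_k(Re_x^k)(y).
\end{equation}
It is constant on leaves as a function of $y$. Dilations map leaves to leaves,
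so every Bayes factor is a function of $m(\bar X_n)$. This function is
continuous, because $m$ is a proper map.

\begin{proof}[Proof of Theorem~\ref{thm:grow}]
For $f\in\cA$, the right side of \eqref{eq:pizzetti} belongs to $\cA$. Hence all
moments of the bounded vector $m(x+\rho\xi)$, and with them its law, depend on
$x$ only through $m(x)$. Mixing over $\rho$ shows that the law of $m(\bar X_n)$
depends only on $m(\theta)$.

The vectors $D_j=\bar X_{j-1}-\bar X_j$, $2\le j\le n$, and $\bar X_n$ are
independent, and each $D_j$ has a rotation-invariant law that is free of
$\theta$. Condition on the lengths $|D_j|$. By the first paragraph, the reversed
sequence $m(\bar X_n),m(\bar X_{n-1}),\dots,m(\bar X_1)$ is then a Markov chain
whose transitions are free of $\theta$. Since
\[
|X_j|^2=j|\bar X_j|^2-(j-1)|\bar X_{j-1}|^2+j(j-1)|D_j|^2,
\]
the law of $M_n$ depends only on $m(\theta)$.

On $\sigma(M_n)$ we thus have $\bP_\theta=\bP_F$ for $\theta\in F$ and
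$\bP_{\theta'}=\bP_{F'}$ for $\theta'\in F'$. The statistic $T_n=T_n^{F',F}$ is
the density of $\bP_{F'}$ relative to $\bP_F$ on $\sigma(X^n)$, and it is a
function of $M_n$. So it is the density of $\bP_{\theta'}$ relative to
$\bP_\theta$ on $\sigma(M_n)$. Densities along a filtration form a martingale
with mean one.

Finally, let $T$ be any e-statistic for $F$. Then $\bE_{F'}[T/T_n]=\bE_F[T]\le1$,
and Jensen's inequality gives
\[
\inf_{\theta'\in F'}\bE_{\theta'}[\ln T]\le\bE_{F'}[\ln T]\le\bE_{F'}[\ln T_n].
\]
The right side equals $\bE_{\theta'}[\ln T_n]$ for every $\theta'\in F'$. Hence
$T_n$ is GROW.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Under (i), all events in $\cG_n$ are invariant under the group, so
$\bP_\theta=\bP_F$ on $\cG_n$ for $\theta\in F$. The Bayes factors form a
$\bP_F$-martingale in the filtration of the data, and (ii) follows by optional
stopping.

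Assume (ii), and rescale so that $\sigma=1$. Let $G$ be the compact group of
orthogonal matrices $g$ with $m\circ g=m$. We first show that $\cG_n$ contains
enough $G$-invariant events. The Bayes factors against $\{0\}$ of a subsample
with sum $y$ give $L_{F(x)}(y)$ for all $x$. By \eqref{eq:sym}, applying
$f(\partial)$ in $x$ at $x=0$ recovers $f(y)$ for every $f\in\cA$. Using
subsamples of sizes one and two, we find that
\[
\Gamma(X^n)=\bigl(m(X_i),\ip{X_i}{X_j}\bigr)_{i,j\le n}
\]
is $\cG_n$-measurable.

Let $k$ be the largest degree in $m$, and let $n$ be the dimension of the space
of polynomials of degree at most $k$. Let $\Omega$ be the set of samples $x^n$
such that no nonzero polynomial in this space vanishes at all of
$x_1,\dots,x_n$. It is open and $G$-invariant, and it has probability one
because its complement is the zero set of a nonzero determinant. If
$x^n\in\Omega$ and $\Gamma(\tilde x^n)=\Gamma(x^n)$, then $\tilde x_i=gx_i$ for
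an orthogonal $g$. As $m\circ g-m$ vanishes at every $x_i$, we have $g\in G$.
Every open $G$-invariant $B\subseteq\Omega$ is therefore the preimage of the
$\sigma$-compact set $\Gamma(B)$, and belongs to $\cG_n$.

Fix $\theta\in F$. Put $T_j=T_j^{\{0\},F}$ and $S_j=X_1+\dots+X_j$, and let
\[
\zeta(y)=\frac{\int_Ge^{\ip{g\theta}{y}}\,dg}{L_F(y)},\qquad
\mathcal K\zeta(y)=\bE\,\zeta(y+Z),
\]
where $dg$ is the Haar probability measure. The function $\zeta$ is positive,
smooth and $G$-invariant, and grows at most exponentially. For a $G$-invariant
event $B$ determined by $X^j$, averaging over $G$ gives
$\bE_\theta[T_j1_B]=\bE_0[\zeta(S_j)1_B]$. Take
$B=\Omega\cap\{\mathcal K\zeta(S_n)>\zeta(S_n)\}$ and $\tau=n+1_B$. Then
\[
\bE_\theta[T_\tau]=1+\bE_0\bigl[(\mathcal K\zeta-\zeta)^+(S_n)\bigr],\qquad
\bE_0\bigl[(\mathcal K\zeta-\zeta)(S_n)\bigr]=\bE_\theta[T_{n+1}-T_n]=0.
\]
So (ii), for this $\tau$ alone, forces $\mathcal K\zeta=\zeta$.

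Such a function is constant by a classical Liouville theorem, which here has a
short proof. We have $\zeta(y)=\bE\,\zeta(y+\sqrt jZ)$ for all $j$, so
$\ln\zeta(y)+|y|^2/(2j)$ is the logarithm of a Laplace transform and is convex.
Letting $j\to\infty$ shows that $\ln\zeta$ is convex. Bounding it below by its
tangent at $y$ gives
$\zeta(y)=\mathcal K\zeta(y)\ge\zeta(y)\exp(|\nabla\ln\zeta(y)|^2/2)$. Thus
$\zeta\equiv\zeta(0)=1$. This means that $W_F$ is the law of $g\theta$, and its
support $F$ is the orbit $G\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
The two kinds of parameter correspond to the algebra of all polynomials on a
line and to the algebra generated by $|z|^2$, so both are Laplacian. Conversely,
by Theorem~\ref{thm:main} we may view $\delta$ as a function on $V$ whose level
sets are leaves. Distinct spheres about the origin then have disjoint images. If
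$\dim V\ge2$, these images are intervals. All but countably many are therefore
points, and by continuity all are. So the leaves are spheres. If $\dim V=1$, the
algebra is spanned by monomials and contains $z^2$. Its leaves are points if it
contains an odd power, and pairs $\{z,-z\}$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:t}]
We use the following case of PLHG (Theorem~2, Corollaries~3 and~9, and
Proposition~6). Consider two scale families obtained by placing fixed priors on
the effect size, with positive densities on $\R^{nd}\setminus\{0\}$. Their Bayes
factor under $d\sigma/\sigma$ is the likelihood ratio of the maximal invariant,
and is a martingale under the null. It is GROW if, for some $\varepsilon>0$, the
log-likelihood ratios of the data and of the maximal invariant have finite
absolute moments of order $1+\varepsilon$ under the alternative with $\sigma=1$.

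Apply this to the families generated by $p_F$ and $p_{F'}$. The moment condition
holds because $|\ln(p_{F'}/p_F)|$ grows at most linearly, and $\tilde T_n$ is
scale invariant, positive and continuous on the unit sphere. Now $\tilde T_n$ is
a function of $m(\bar X_n)$ and $\sum_i|X_i|^2$, hence of $M_n$. By
Theorem~\ref{thm:grow}, for each $\sigma$ the law of $(\tilde T_n)_n$ is the
same under every $\theta\in F$ as under the mixture, and likewise for $F'$. This
gives the martingale property. Any e-statistic for the full null is one for the
mixtures, and its worst-case growth over the full alternative is at most its
worst-case growth over the mixtures. For $\tilde T_n$ these two growth rates are
equal, so it is GROW.
\end{proof}

\subsection{Proof of the main theorem, Theorem~\ref{thm:main}}

Suppose first that $\delta$ is Laplacian. The systems \eqref{eq:product} are
valid by Lemma~\ref{lem:avg} and Theorem~\ref{thm:grow}. Let $\Pi$ be any valid
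system, and let $\Pi^*$ be the system \eqref{eq:product} with the same prior on
the hypothesis $V_0$. Integrate the inequality $\bE_\theta[\ell_{V_0}/\ell_F]\le1$
against $\Pi_F^*$, and its counterpart for $\Pi^*$ against $\Pi_F$. This gives
$\bE_{V_0}[\ell_F^*/\ell_F]\le1$ and $\bE_{V_0}[\ell_F/\ell_F^*]\le1$. By
Remark~\ref{rem:recip}, $\Pi_F=\Pi_F^*$.

Next, apply \eqref{eq:exact} in $V$ with the alternative $\{0\}$. It says that
$W_C$ is the average over $Z$ of the distributions proportional to
$e^{\sqrt\lambda\ip{\theta}{Z}}dW_C(\theta)$. The maximizer of $\ip{\theta}{Z}$
over $C$ is almost surely unique, since the support function of $C$ is
differentiable almost everywhere, and it is the point of $C$ nearest to $Z$. As
$\lambda\to\infty$ the distributions concentrate at this point. This proves the
description of $W_C$.

It remains to prove necessity. Fix a valid system, and for a polynomial $f$ put
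\[
Af(x)=\int f\,d\Pi_{F(x)}.
\]
Call a function \emph{basic} if it is constant on each hypothesis. Every $Af$ is
basic, and $A(fg)=f\,Ag$ if $f$ is a basic polynomial. The priors are determined
by their moments, so the functions $Af$ separate the hypotheses. Let $w_x^k$ and
$c_x^k$ in $\cP_k$ be the terms of degree $k$ in the Taylor series at $y=0$ of
$L_{F(x)}(y)$ and of $e^{\ip{x}{y}}/L_{F(x)}(y)$, respectively. For $k\ge1$ and
$f\in\cP_k$,
\begin{equation}\label{eq:rec}
Af(x)=[f,w_x^k],\qquad
e_x^k=w_x^k+c_x^k+\sum_{j=1}^{k-1}w_x^{k-j}c_x^j .
\end{equation}
The next lemma extracts from validity the information that we need.

\begin{lemma}\label{lem:key}
For every $x$ and $k\ge1$ there is a polynomial $b$ of degree less than $k$ such
that $Ac_x^k=Ab$.
\end{lemma}

\begin{proof}
Put $F=F(x)$ and
\[
u(\varepsilon,v)=\frac{\exp(\varepsilon\ip{x}{v}-\varepsilon^2|x|^2/2)}
{\int\exp(\varepsilon\ip{\theta}{v}-\varepsilon^2|\theta|^2/2)\,d\Pi_F(\theta)}.
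\]
This is $\ell_x(y)/\ell_F(y)$ at $\lambda=\varepsilon^2$ and $y=\varepsilon v$.
Under $\bP_\eta$, the statistic $Y$ has the law of
$\varepsilon(Z+\varepsilon\eta)$, so \eqref{eq:exact} reads
\begin{equation}\label{eq:u}
\int\bE\,u(\varepsilon,Z+\varepsilon\eta)\,d\Pi_{F'}(\eta)=1
\qquad\text{for all $F'$ and all }\varepsilon>0.
\end{equation}

We may differentiate under the integral any number of times. Indeed, for
$|\varepsilon|\le1$, Jensen's inequality bounds the denominator of $u$ below by
$e^{-K(1+|v|)}$. Every partial derivative of $u$ is $u$ times a polynomial in
$\varepsilon$, $v$ and the posterior moments of $\theta$. The posterior density
relative to $\Pi_F$ is at most $e^\kappa$, where $\kappa=|v|^2/2+K(1+|v|)$.
Splitting at $|\theta|=\kappa$ shows that the posterior mean of $|\theta|^p$ is
at most $\kappa^p+\int|\theta|^pe^{|\theta|}d\Pi_F$. Hence each partial
derivative of $u$ is bounded by $K'e^{K'|v|}$ for some $K'$. This suffices,
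since $Z$ and $\eta$ have all exponential moments.

Now take the Taylor coefficient of $\varepsilon^{2k}$ in
$\bE\,u(\varepsilon,Z+\varepsilon\eta)$. It is a polynomial in $\eta$ that does
not depend on $F'$, and by \eqref{eq:u} it is annihilated by $A$. The ratio
$\ell_x/\ell_F$ is a smooth function of $(\lambda,y)$, evaluated here at
$(\varepsilon^2,\varepsilon Z+\varepsilon^2\eta)$. So each factor $\eta$ comes
with a factor $\varepsilon^2$. The polynomial therefore has degree at most $k$,
and its terms of degree $k$ involve neither $\lambda$ nor $Z$. They sum to
$c_x^k(\eta)$.
\end{proof}

\noindent\textbf{Step 1: $A$ maps polynomials to polynomials, without raising the
degree.} We use induction on the degree $k$, the case $k=0$ being trivial. By the
induction hypothesis and \eqref{eq:rec}, for $j<k$ the coefficients of $w_x^j$
and of $c_x^j$ are polynomials in $x$ of degree at most $j$. Let
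\[
\mathcal N=\{f\in\cP_k: Af\text{ is a polynomial of degree less than }k\}.
\]
By Lemma~\ref{lem:key} and the induction hypothesis, $c_x^k\in\mathcal N$ for
every $x$. If $f\in\cP_k$ is orthogonal to $\mathcal N$, then \eqref{eq:rec}
gives
\[
Af(x)=\Bigl[f,\ e_x^k-\sum_{j=1}^{k-1}w_x^{k-j}c_x^j\Bigr],
\]
which is a polynomial in $x$ of degree at most $k$. As
$\cP_k=\mathcal N\oplus\mathcal N^\perp$, the claim follows.

\medskip
\noindent\textbf{Step 2: some hypothesis is an affine subspace.}
The function $\Phi=A(|\cdot|^2)$ is a nonnegative basic polynomial of degree at
most two. Its minimizers form a nonempty affine subspace $V_0$, which is a union
of hypotheses. Suppose that $V_0$ contains two of them. Then some basic
polynomial $g=Af$ is nonconstant on $V_0$, so $|g(x_i)|\to\infty$ along a
sequence $x_i\in V_0$. Since $g$ is constant on $F(x_i)$, the distance from the
origin to $F(x_i)$ tends to infinity. Then $\Phi(x_i)\to\infty$, although $\Phi$
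is constant on $V_0$. Thus $V_0$ is a single hypothesis.

Translations preserve validity, so we may assume $0\in V_0$. Lemma~\ref{lem:key}
and Step~1 then apply in the new coordinates. Put $V=V_0^\perp$, and write
$x=(a,z)\in V_0\oplus V$.

\medskip
\noindent\textbf{Step 3: $A$ preserves the degree in $z$.}
Let $\Pi'$ be the marginal on $V_0$ of some $\Pi_F$, and let $\ell'$ be the
corresponding mixture likelihood. For $\theta\in V_0$, the ratio
$\ell_\theta/\ell_{V_0}$ depends only on the $V_0$-component of $Y$. So
\eqref{eq:exact}, with null $V_0$ and alternative $F$, gives
$\bE_\theta[\ell'/\ell_{V_0}]=1$ for all $\theta\in V_0$. By completeness of the
normal location family on $V_0$, we get $\Pi'=\Pi_{V_0}$. All priors thus have
the same marginal on $V_0$.

Next, $Q=A(|z|^2)$ is a nonnegative polynomial of degree at most two with zero
set $V_0$. It is therefore a positive definite quadratic form in $z$. As $Q$ is
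basic, there is a constant $K$ such that $|z'|\le K|z|$ whenever $(a',z')$ and
$(a,z)$ lie in the same hypothesis. For multi-indices $\alpha$ and $\beta$,
these two facts give
\[
\bigl|A(a^\alpha z^\beta)(a,z)\bigr|\le K_{\alpha\beta}\,|z|^{|\beta|}
\qquad\text{for all }(a,z).
\]
A polynomial with this bound is free of $a$ and homogeneous of degree $|\beta|$
in $z$. In particular, every hypothesis has the form $V_0\times C$.

\medskip
\noindent\textbf{Step 4: $A$ is an orthogonal projection.}
By Lemma~\ref{lem:key} and Step~1, $Ac_x^k$ has degree less than $k$. By Step~3,
its part of degree $k$ is obtained by applying $A$ to those monomials of $c_x^k$
that involve only the coordinates of $V$. From now on, let $x\in V$, restrict
$e_x^k$, $w_x^k$ and $c_x^k$ to $V$, and consider only polynomials on $V$. Then
\eqref{eq:rec} remains true, $A$ maps each $\cP_k$ into itself, and
\begin{equation}\label{eq:kill}
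Ac_x^k=0\qquad\text{for all }k\ge1.
\end{equation}
We show by induction that $A$ acts on $\cP_k$ as an orthogonal projection, and
that $w_x^k=Ae_x^k$. If this holds in lower degrees, then $w_x^{k-j}$ is basic
for $1\le j<k$. By \eqref{eq:rec} and \eqref{eq:kill},
\[
A(e_x^k-w_x^k)=Ac_x^k+\sum_{j=1}^{k-1}w_x^{k-j}Ac_x^j=0 .
\]
Moreover, $w_x^k$ is orthogonal to $\ker A$, because $[f,w_x^k]=Af(x)$. Hence
$w_x^k=Re_x^k$, where $R$ is the orthogonal projection of $\cP_k$ onto
$(\ker A)^\perp$. Then $Af(x)=[f,Re_x^k]=Rf(x)$ for all $f\in\cP_k$. So $A=R$ on
$\cP_k$, which completes the induction.

\medskip
\noindent\textbf{Step 5: the basic polynomials form a Laplacian algebra.}
Let $\cA$ be the algebra of basic polynomials on $V$. It is the range of $A$, and
it separates the sets $C$. For $f\in\cA$, the self-adjoint operator $A$ commutes
with multiplication by $f$, and hence with $f(\partial)$. So
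$f(\partial)\cA\subseteq\cA$, and it suffices to show that $|z|^2\in\cA$.

Write $Q(z)=\ip{z}{Bz}$ for the positive definite form of Step~3. For $g\in\cA$,
\[
2\ip{\nabla Q}{B\nabla g}
=Q(\partial)(Qg)-Q\cdot Q(\partial)g-g\cdot Q(\partial)Q\in\cA .
\]
For $g=\ip{z}{B^jz}$ the left side is $8\ip{z}{B^{j+2}z}$. Thus $\cA$ contains
the quadratic forms of all odd powers of $B$. Some odd polynomial equals one at
all eigenvalues of $B$, as these are positive. Hence $|z|^2\in\cA$, and $\delta$
is Laplacian. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Translate so that $\{0\}$ is a hypothesis. We will show that, for every $c>0$,
the dilation $x\mapsto cx$ maps hypotheses to hypotheses and priors to priors.
This suffices, because inequality \eqref{eq:valid} for the pair $(cF,cF')$ at
precision $\lambda$ is then the same as for $(F,F')$ at precision $c^2\lambda$.

\medskip
\noindent\textbf{Step 1: nearest points couple the priors.}
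Draw $y$ from $\Pi_{F'}$, a sample of size $n$ from $\bP_y$, and $x$ from the
posterior based on $\Pi_F$. For the sample sizes at which \eqref{eq:valid}
holds, $x$ has law $\Pi_F$ by Remark~\ref{rem:exact}. The posterior is
proportional to $e^{-\lambda|x-\bar X_n|^2/2}d\Pi_F(x)$. Since $\Pi_F$ has
support $F$, we have $|x-y|-\dist(y,F)\to0$ in probability as $n\to\infty$. A
weak limit along a subsequence is a coupling of $\Pi_F$ and $\Pi_{F'}$ under
which $|x-y|=\dist(y,F)$ almost surely. Taking $F'=\{0\}$ shows that every
hypothesis lies in a sphere about the origin, and so is compact.

For general $F'$, the coupling gives
\[
\int\dist(y,F)\,d\Pi_{F'}(y)=\bE|x-y|\ge\int\dist(x,F')\,d\Pi_F(x).
\]
Exchanging $F$ and $F'$ shows that equality holds. Call $x$ and $y$
\emph{matched} if $|x-y|=\dist(y,F(x))=\dist(x,F(y))$. The coupling is thus
carried by the compact set of matched pairs in $F\times F'$. The projections of
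this set are closed and have full prior probability. Hence every point is
matched with some point of every hypothesis.

\medskip
\noindent\textbf{Step 2: being nearest is a symmetric relation.}
Let $y_j\to y$, and let $\nu$ be a weak limit point of $\Pi_{F(y_j)}$, with
mixture likelihood $\ell_\nu$. Apply Fatou's lemma to
$\bE_{y_j}[\ell_{F(y)}/\ell_{F(y_j)}]\le1$ and to
$\bE_y[\ell_{F(y_j)}/\ell_{F(y)}]\le1$. Both $\ell_{F(y)}/\ell_\nu$ and its
reciprocal then have $\bP_y$-expectation at most one, so $\nu=\Pi_{F(y)}$ by
Remark~\ref{rem:recip}. Since the supports are uniformly bounded,
$\Pi_{F(y_j)}\to\Pi_{F(y)}$ weakly. It follows that, for every $x$,
\begin{equation}\label{eq:lsc}
\limsup_j\dist(x,F(y_j))\le\dist(x,F(y)).
\end{equation}
Suppose that $x$ is a point of $F(x)$ nearest to $y$. For $0<s<1$, it is the
only point of $F(x)$ nearest to $y_s=x+s(y-x)$. By Step~1 it is matched with
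$y_s$, so $\dist(x,F(y_s))=s|x-y|$. Letting $s\to1$ in \eqref{eq:lsc} shows that
$y$ is a point of $F(y)$ nearest to $x$. Thus
\begin{equation}\label{eq:near}
x\text{ is nearest to $y$ in }F(x)\iff y\text{ is nearest to $x$ in }F(y).
\end{equation}

\medskip
\noindent\textbf{Step 3: $\dist(\cdot,F')$ is locally constant on $F$.}
Fix a sample size at which \eqref{eq:valid} holds. The set $F$ is the common real
zero set of the entire functions $\theta\mapsto\bE_\theta[T_n^{F',F}]-1$.
Indeed, they vanish on $F$ by \eqref{eq:exact}, and for $\theta\notin F$ the
function with $F'=F(\theta)$ does not vanish at $\theta$, by
Remark~\ref{rem:recip}. Countably many of them suffice, and a rapidly convergent
weighted sum of their squares is a single entire function with real zero set
$F$. A compact real-analytic set has finitely many connected components, and any
two points of a component are joined by a rectifiable path in it (Bierstone and
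Milman, 1988, Sections~2 and~6).

Let $x(s)$ be a Lipschitz path in $F$, let $F'\ne F$, and put
$\varphi(s)=\dist(x(s),F')$. Let $s_0$ be an interior point at which $x$ and
$\varphi$ are differentiable, and let $y\in F'$ be matched with $x(s_0)$. The
function $|x(s)-y|$ is at least $\varphi(s)$ and at least $\varphi(s_0)$, with
equality in both cases at $s_0$. Its derivative there is therefore equal both to
$\varphi'(s_0)$ and to zero. As $\varphi$ is Lipschitz, it is constant.

\medskip
\noindent\textbf{Step 4: dilations.}
Fix $x\ne0$ and $c>0$ with $c\ne1$. Put $F=F(x)$, $\tilde F=c^{-1}F(cx)$ and
$U=F\cap\tilde F$, so that $x\in U$. A point $u\in F$ lies in $U$ exactly when
$\dist(u,F(cx))=|c-1||x|$, and a point $u\in\tilde F$ lies in $U$ exactly when
$\dist(cu,F)=|c-1||x|$. By Step~3, $U$ is relatively open in both $F$ and
$\tilde F$.

In a subset of a sphere about the origin, the points nearest to a given vector
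are those that maximize the inner product with it. The right side of
\eqref{eq:near} is therefore unchanged when $x$ is multiplied by $c$. Applying
\eqref{eq:near} at $u$ and at $cu$ gives, for all $u\in U$ and $y\in\R^d$,
\begin{equation}\label{eq:cells}
u\text{ is nearest to $y$ in }F\iff u\text{ is nearest to $y$ in }\tilde F.
\end{equation}

Suppose that the compact set $U'=(F\cup\tilde F)\setminus U$ is nonempty. Choose
$u\in U$ and $v\in U'$ at minimal distance $2\rho$, and let $p$ be their
midpoint. By the symmetry of \eqref{eq:cells} we may assume $v\in F$. A point
$y$ strictly between $p$ and $v$ is closer to $v$ than to any point of $U$. By
\eqref{eq:cells}, its nearest points in $\tilde F$ lie in $\tilde F\setminus U$,
at distance at most $|y-u|$. Letting $y\to p$, we find $v'\in\tilde F\setminus U$
with $|v'-p|\le\rho$. Since $|v'-u|\ge2\rho$, this forces $v'=v$. Then
$v\in F\cap\tilde F=U$, a contradiction.

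Hence $F(cx)=cF(x)$. The only matched pairs in $F\times cF$ are the pairs
$(u,cu)$, so the coupling of Step~1 shows that $\Pi_{cF}$ is the image of
$\Pi_F$ under the dilation. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barndorff-Nielsen, O. E. and Jupp, P. E. (1988). Differential geometry, profile
likelihood, $L$-sufficiency and composite transformation models.
\emph{Ann. Statist.} 16, 1009--1043.

Berger, J. O., Pericchi, L. R. and Varshavsky, J. A. (1998). Bayes factors and
marginal distributions in invariant situations. \emph{Sankhy\=a A} 60, 307--321.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets.
\emph{Publ. Math. IH\'ES} 67, 5--42.

Faraut, J. and Travaglini, G. (1987). Bessel functions associated with
representations of formally real Jordan algebras. \emph{J. Funct. Anal.} 71,
123--141.

Ferus, D., Karcher, H. and M\"unzner, H. F. (1981). Cliffordalgebren und neue
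isoparametrische Hyperfl\"achen. \emph{Math. Z.} 177, 479--502.

Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing.
\emph{J. R. Stat. Soc. B} 86, 1091--1128.

H\'ajek, J. (1967). On basic concepts of statistics. \emph{Proc. Fifth Berkeley
Symp. Math. Statist. Probab.} 1, 139--162.

Hao, Y. and Gr\"unwald, P. (2024). E-values for exponential families: the
general case. arXiv:2409.11134.

Hendriksen, A., de Heide, R. and Gr\"unwald, P. (2021). Optional stopping with
Bayes factors: a categorization and extension of folklore results, with an
application to invariant situations. \emph{Bayesian Anal.} 16, 961--989.

Jensen, S. T. (1988). Covariance hypotheses which are linear in both the
covariance and the inverse covariance. \emph{Ann. Statist.} 16, 302--322.

Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem.
\emph{J. R. Stat. Soc. B} 20, 102--107.

Lytchak, A. and Radeschi, M. (2018). Algebraic nature of singular Riemannian
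foliations in spheres. \emph{J. Reine Angew. Math.} 744, 265--273.

Mendes, R. A. E. and Radeschi, M. (2020a). Laplacian algebras, manifold
submetries, and the inverse invariant theory problem.
\emph{Geom. Funct. Anal.} 30, 536--573. arXiv:1908.05796.

Mendes, R. A. E. and Radeschi, M. (2020b). Maximality of Laplacian algebras,
with applications to invariant theory. arXiv:2012.07914.

Ozeki, H. and Takeuchi, M. (1975). On some types of isoparametric hypersurfaces
in spheres I. \emph{T\^ohoku Math. J.} 27, 515--559.

P\'erez-Ortiz, M. F., Lardy, T., de Heide, R. and Gr\"unwald, P. D. (2024).
E-statistics, group invariance and anytime-valid testing.
\emph{Ann. Statist.} 52, 1410--1432. arXiv:2208.07610.

Radeschi, M. (2014). Clifford algebras and new singular Riemannian foliations in
spheres. \emph{Geom. Funct. Anal.} 24, 1660--1682. arXiv:1401.2546.
\par\endgroup

\appendix
\section{Computation for Section~\ref{sec:clifford}}

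\begin{proof}[Proof of Proposition~\ref{prop:bessel}]
Let $\psi(t,\omega)$ be the series in \eqref{eq:bessel}, which converges
everywhere. Comparing coefficients shows that
\begin{equation}\label{eq:pde}
t\psi_{tt}+2\omega\psi_{t\omega}+\tfrac d4\psi_t=\psi,\qquad
\omega\psi_{\omega\omega}+\bigl(\tfrac d4-\tfrac r2\bigr)\psi_\omega=\psi_{tt}.
\end{equation}
Split $y=y_++y_-$ along the two eigenspaces of $J_0$, each of dimension $d/2$.
Put $a=|y_+|^2$, $b=|y_-|^2$ and $w_i=\ip{y_+}{J_iy_-}$ for $1\le i\le r$, and
let $a',b',w'$ be the same quantities for $x$. Then
\[
t=\tfrac14\bigl(a'a+b'b+2\ip{w'}{w}\bigr),\qquad
\omega=\tfrac1{16}(a'b'-|w'|^2)(ab-|w|^2).
\]
The vectors $J_iy_-$, $1\le i\le r$, lie in the positive eigenspace, are
orthogonal, and have squared length $b$. Put $h=(a'b'-|w'|^2)b/4$.
Differentiating in $y_+$ alone gives
\begin{gather*}
\Delta_+t=\tfrac d4a',\qquad |\nabla_+t|^2=a't-h,\qquad
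\ip{\nabla_+t}{\nabla_+\omega}=a'\omega,\\
\Delta_+\omega=\bigl(\tfrac d4-\tfrac r2\bigr)h,\qquad
|\nabla_+\omega|^2=h\omega .
\end{gather*}
By the chain rule and \eqref{eq:pde}, $\Delta_+\psi=a'\psi$. That is,
$f(\partial)\psi=f(x)\psi$ for $f(y)=(|y|^2+\ip{y}{J_0y})/2$.

An orthogonal change of the list $J_0,\dots,J_r$ preserves its defining
relations and leaves $t$ and $\omega$ unchanged. So the same identity holds with
$J_0$ replaced by any $\pm J_i$. The resulting forms generate $\cA$, and hence
$(f(\partial)\psi)(0)=f(x)$ for all $f\in\cA$. The homogeneous terms of $\psi$,
as a function of $y$, lie in $\cA$. They are therefore the projections $Re_x^k$,
and \eqref{eq:sym} gives $\psi=L_{F(x)}$.
\end{proof}

\end{document}
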